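# Can depth replace width? A residual stream bottleneck in Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Analyses of simplified self-attention suggest that width beyond the rank of the input embedding contributes little, and is better exchanged for depth. We determine the price of this exchange in the full architecture, with softmax, feed-forward sublayers and residual connections. Consider an unmasked Transformer of depth $L$ over $N$ tokens from a vocabulary of size $V$. For almost all of its weights, an architecture that is narrower by a constant factor can approximate it arbitrarily well only by using $2^{\Omega(L)}$ layers or $V^{\Omega(N)}$ parameters. This holds even if the wide network has a two-token vocabulary of embedding rank one, and the narrow network has arbitrarily many heads and neurons. Constructions show that both exponentials are of the right order. For real-valued inputs the second alternative disappears, and the bound extends to sigmoid multilayer perceptrons and to classifying a finite dataset. The results concern arbitrarily high accuracy or small margins, and give no rate at a fixed precision.

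## 1 Introduction

A Transformer's parameters can be spent on depth or on width. Levine et al. (2020) studied this choice through the separation rank of self-attention without softmax or feed-forward sublayers. In the same model, Wies et al. (2021) argued for two bottlenecks. First, the rank of the input embedding caps the contribution of width, so a small vocabulary favors deep and narrow networks. Second, the width caps the contribution of additional attention heads. These analyses leave open what happens in the full architecture, and whether a deep narrow network can actually compute what a wide one computes. This leads to the question: **can depth replace width, and does the answer depend on the vocabulary?**

The first half of this question predates these works. Lu et al. (2017) proved a polynomial lower bound on the cost of narrowing a ReLU network, and asked whether the cost can be exponential. Networks with one hidden layer can be serialized cheaply (Kidger & Lyons, 2020). Vardi et al. (2022) showed that deep ReLU networks can also be narrowed at polynomial cost, provided that the size may grow with the accuracy and the weight magnitudes, and that errors on a set of small probability are allowed. Their exact simulation is exponential in the depth. We know of no earlier superpolynomial lower bound for this exchange, with standard activations, at widths that permit universal approximation.

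For Transformers, communication arguments give lower bounds on the product of head count, head dimension and precision. They apply to one layer (Sanford et al., 2023) and to causal networks of very small depth (Chen et al., 2024). These bounds hold at finite precision, but are at most polynomial in the context length and do not apply to deep competitors.

We prove that the cost of narrowing is exponential, for almost all weights of the wide network. This is a counterpart, for width and for standard architectures, of the complete depth efficiency that Cohen et al. (2016) established for convolutional arithmetic circuits.

Section 2 presents the architecture, and section 3 defines what it means for one architecture to replace another. Section 4 states the results, whose proofs are in the appendices. They have three consequences:

1. The embedding rank does not cap the contribution of width. A low rank costs at most one layer (section 4.2.1).
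2. The logarithm of the size of a narrow replacement is of order $\min\{L,N\log V\}$ (section 4.2.2).
3. Additional heads and neurons do not compensate for a narrow residual stream (section 4.2.3).

## 2 The analyzed Transformer architecture

### 2.1 The input embedding layer

We consider both embedding methods of Wies et al. (2021). The input is $x=(x_1,\dots,x_N)$ with $N\ge2$. In the *vocabulary* method, $x_i\in[V]$ with $V\ge2$. In the *convolution* method, $x_i\in[0,1]^n$ is a patch. The embedding at position $i$ is, respectively,
$$y^i=Me_{x_i}+p^i\qquad\text{or}\qquad y^i=Mx_i+p^i .$$
It lies in $\mathbb R^d$, and $d$ is the *width*.

The matrix $M$ and the positional matrix $(p^i)_i$ may each be unrestricted or be parameterized as a product of two factors, with inner dimensions $r\ge1$ and $r_e\ge4$ respectively. "Almost all weights" refers to Lebesgue measure on the chosen parameters. Our statements therefore cover low rank embeddings.

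### 2.2 The Transformer layers

Each of the $L$ layers applies an attention sublayer and then a feed-forward sublayer:
$$y^i\leftarrow y^i+\sum_{h=1}^H W^{O,h}\sum_j \operatorname{softmax}_j(s^h_{ij})\,W^{V,h}\nu(y^j),\qquad s^h_{ij}=\langle W^{Q,h}\nu(y^i),W^{K,h}\nu(y^j)\rangle,$$
$$y^i\leftarrow y^i+W_2\,\sigma(W_1\nu(y^i)+b_1)+b_2 .$$
There are $H$ heads of dimension $d_a$, and $m$ neurons. The index $j$ ranges over $[N]$ in an *unmasked* network and over $[i]$ in a *causal* one. The map $\nu(y)=y/\sqrt{1+\gamma\|y\|^2}$ is RMS normalization up to scale, and $\gamma=0$ means no normalization. The output is $f(x)=\langle c,y^N\rangle$ after the last layer.

The activation is either ReLU or *smooth*, meaning
$$\sigma(u)=\frac{u}{1+e^{-p(u)}}$$
for an odd polynomial $p$ with $p'(0)\ne0$. This includes SiLU and the tanh form of GELU. Architectural constants, such as $\gamma\ge 0$ and the coefficients of $p$, are computable reals.

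We call the wide network the *teacher*. It has $P_0$ parameters and the usual proportions $Hd_a=d$, $d_a\ge4$ and $m\ge d$. We call the narrow network the *student*. It has width $d'$, depth $L'$ and $P$ parameters. Its embedding ranks, head counts, head dimensions and neuron counts are arbitrary, and its weights are unbounded real numbers.

We also consider multilayer perceptrons (MLPs) on $[0,1]^n$ with sigmoid activation and an affine output. Tanh networks are a linear reparameterization of these.

## 3 A criterion for replacing one architecture by another

An architecture *fits* a function $f$ if, for every $\varepsilon>0$, some choice of its weights is within $\varepsilon$ of $f$ on all inputs. The architecture is fixed, but its weights may diverge as $\varepsilon\to0$. A lower bound on fitting is thus stronger than one on exact representation: it gives a positive error floor that no choice of weights can cross.

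Our measure of dependence is a three-way relative of the separation rank. A *slice* of a tensor with three indices is a function of one index multiplied by a function of the other two. The *slice rank* is the least number of slices that sum to the tensor. A diagonal tensor with $n$ nonzero entries has slice rank $n$ (Tao, 2016). We apply this measure to second derivatives of a network's internal values.

## 4 The residual stream bottleneck

**Theorem 1** (lower bound, vocabulary embedding). *Suppose that one of the following holds, with $k\ge1$.*

*(a) The teacher is unmasked with smooth activation, $d'\le(d-4)/24$, and $k=L-1$.*

*(b) The teacher is causal with smooth activation, and $k=\min\{L-1,\lfloor N/2\rfloor,\lfloor (d-4)/(96d')\rfloor\}$.*

*(c) The teacher is unmasked with ReLU activation, $N\ge2d_a$, $r_e\ge d_a+4$, $d'\le(d-2d_a)/72$, and $k=\lfloor (L-1)/2\rfloor$.*

*Then for almost all teacher weights, every student of width $d'$ that fits the teacher satisfies*
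$$L'\ge 2^{k-2}\qquad\text{or}\qquad P\ge V^{N/6}N^{-4/3}-P_0 .$$

For example, take a 48-layer teacher over 1024 binary tokens in case (a). A student needs $2^{45}$ layers or about $2^{157}$ parameters. Case (c) makes no use of the feed-forward sublayers, so softmax attention alone produces the effect.

The proof uses little about the student. Each sublayer must evaluate one parallel round of exponentials, surrounded by arbitrary semialgebraic operations, and pass on $Nd'$ numbers. Layer normalization, rotary embeddings, gated activations and expert routing are all allowed.

The second alternative in theorem 1 corresponds to memorization, which real-valued inputs rule out.

**Theorem 2** (lower bound, real-valued inputs). *For almost all teacher weights:*

*(a) With the convolution embedding, in each case of theorem 1, every student of width $d'$ that fits the teacher has $L'\ge2^{k-2}$, whatever its number of parameters.*

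*(b) If the teacher is an MLP with $L$ hidden layers of width $d\ge24$, then every MLP of width at most $d/24$ that fits it has at least $2^{L-1}$ hidden layers. This holds even for scalar inputs.*

The separation persists when only the sign of the output matters.

**Theorem 3** (lower bound, classification).

*(a) For all $L\ge1$ and $d\ge24$ there is a finite labeled set in $\mathbb R^2$ that is classified correctly by an MLP with $L$ hidden layers of width $d+1$, and by no MLP of width at most $d/24$ with fewer than $2^{L-1}$ hidden layers.*

*(b) In cases (a) and (b) of theorem 1, for every $P$ there is a finite labeled set of real-valued sequences with the following property. A Transformer of depth $L$ and width $d+1$, with the teacher's head and neuron counts, classifies it correctly. No student of width $d'$ with the same activation and normalization, at most $P$ parameters and fewer than $2^{k-2}$ layers does so.*

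Appending a steep sigmoid to the wide network in (a) gives a $[0,1]$-valued function that none of these narrow networks approximates uniformly to within $1/3$.

The next theorem shows that narrow students do exist, and that the exponentials above are of the right order.

**Theorem 4** (upper bounds).

*(a) Let $b\ge3d_a$ and $K=\max\{\lceil m/b\rceil,\lceil H/\lfloor b/(3d_a)\rfloor\rceil\}$. Every teacher with vocabulary embedding and $\gamma=0$ is fit by a student of width $2b+1$ and depth at most $(6K)^{2L}$, with $H$ heads and $NV+b$ neurons per layer. For any $b\ge1$, every MLP with $L$ hidden layers of width $d$ is fit by an MLP of width $n+3b$ with at most $(6\lceil d/b\rceil)^L$ hidden layers.*

*(b) Every function on $[V]^N$ is computed exactly by a student of width $2$ and depth $1$ with $O(V^N)$ parameters.*

*(c) Every teacher with vocabulary embedding is computed exactly by a student of width $d$ and depth $L+1$ with $r=r_e=1$. The additional layer has $NV$ neurons.*

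### 4.1 Proof sketch for theorem 1

A student that cannot store a teacher layer should have to recompute it. This is the idea behind time–space tradeoffs for pebbling (Lengauer & Tarjan, 1982). Pebbling bounds transfer to general algorithms when the gates are random oracles (Dwork et al., 2005), and a limited amount of advice about an oracle can be neutralized by fixing some of its values (Unruh, 2007). We follow this outline, although there is no oracle and the student's weights may depend arbitrarily on the teacher's.

The theorem of Ax (1971) takes the place of randomness. At generic weights, there are derivations of the real field that perturb the network's exponentials independently, subject only to the rational linear relations among their arguments. We extend these derivations to a field with infinitesimals, in order to handle diverging student weights. A sunflower argument in the style of Erdős & Rado (1960) then finds an input on which the perturbations can leave all student weights fixed.

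Call an interval of student sublayers *$\ell$-rich* if the arguments of its exponentials span many of those in teacher layer $\ell$. The entire student is $k$-rich. The main difficulty is that the student may split an exponential across time, using $e^{a+b}=e^ae^b$. We control this with second derivatives.

Cut an $\ell$-rich interval in two, and suppose that neither part is $(\ell-1)$-rich. We can then perturb layer $\ell-1$ in two ways, each invisible to the exponentials of one part. The mixed response must pass through the student's residual stream, so it has slice rank at most $3Nd'$. The teacher's response has larger slice rank. It follows that an $\ell$-rich interval is at least twice as long as the shortest $(\ell-1)$-rich one.

### 4.2 Implications

#### 4.2.1 The embedding rank does not cap width

Theorem 1(a) holds with $V=2$, $r=1$ and $r_e=4$, for arbitrarily large $d$. Width far beyond the embedding rank is therefore exponentially expensive to give up. By theorem 4(c), giving up embedding rank costs at most one layer. In the sense of section 3, the full architecture has no embedding rank bottleneck beyond this layer. This does not contradict the experiments of Wies et al. (2021), which measure constant-factor differences between trained models.

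#### 4.2.2 Effect on the depth-to-width interplay

In case (a), let $\gamma=0$, $d'\ge6d_a+1$ and $m=O(d')$. Let $P_{\min}$ be the least size of a student of width at most $d'$ that fits the teacher. Theorems 1 and 4 give, for almost all weights,
$$\log P_{\min}=\Theta\big(\min\{L,\;N\log V\}\big),$$
up to an additive $O(\log(NVP_0))$. The vocabulary thus enters through $N\log V$, the information content of the whole context. For MLPs with a fixed input dimension, a fixed ratio $d/d'\ge24$ and large $d$, the least depth is $2^{\Theta(L)}$.

#### 4.2.3 Heads and neurons do not replace width

The depth bounds do not depend on the student's head count, head dimension or neuron count. For real-valued inputs they hold however large these are. This establishes, for the full architecture, a form of the mid-architecture bottleneck that Wies et al. (2021) proposed in connection with T5.

## 5 Discussion

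For almost every Transformer covered by theorem 1(a), width can be exchanged for depth only at an exponential rate, however small the embedding rank.

The main limitation is quantitative. We do not bound the error floor in theorems 1 and 2 or the margin in theorem 3, and both may be extremely small. The results do not exclude narrow students whose size grows with the number of bits of accuracy, as in Vardi et al. (2022), and they say nothing about training.

We also leave open the optimal base of the exponential, and whether the factor 24 can be lowered toward 1. For causal teachers, our exponent is linear in $L$ only when $d/d'$ and $N$ are at least of order $L$. ReLU MLPs and the error-function form of GELU are not covered.

## A Lower bounds

We prove a general bound in section A.2 and apply it in sections A.3–A.5. Three technical lemmas are stated in section A.1 and proved in section A.6.

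### A.1 Preliminaries

#### A.1.1 Teachers and their perturbations

Let $X$ be a finite set of inputs. For each $x\in X$, a teacher is a circuit that computes $f(x)$ from weights $w\in\mathbb R^{P_0}$ and computable constants. It uses ring operations, exponentials, and reciprocals and square roots of positive quantities.

A *gate* always means an exponential gate. The gates are indexed by a set $\mathcal G$ that does not depend on $x$. The argument $z_g(x)$ of gate $g$ is its *exponent*. For $q\in\mathbb Q^{\mathcal G}$, write $z_q=\sum_g q_gz_g$.

We perturb the circuit by letting gate $g$ output $\exp(z_g+\tau_g)$, and propagating the change through the rest of the circuit. We require the positivity conditions for all $(w,\tau)$, so every value is analytic in $(w,\tau)$. Write $\nabla_v=\sum_gv_g\,\partial/\partial\tau_g$. Values and derivatives are evaluated at $\tau=0$.

#### A.1.2 Derivations

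A derivation of a field is an additive map that satisfies the product rule. It *kills* an element if it maps it to zero. In an exponential field, the *defect* of a derivation $\delta$ is
$$\lambda_\delta(z)=\delta(e^z)/e^z-\delta z .$$
It is $\mathbb Q$-linear in $z$ and linear in $\delta$. A direct computation gives
$$\lambda_{[\delta,\delta']}(z)=\delta\lambda_{\delta'}(z)-\delta'\lambda_\delta(z).\tag{1}$$

**Lemma 1** (generic weights). *For almost all $w\in\mathbb R^{P_0}$ there is a subfield $C\subset\mathbb R$, containing the computable reals, with the following properties.*

*(i) If $F:\mathbb R^{P_0}\to\mathbb R$ is computed by a circuit as above and $F(w)\in C$, then $F$ is constant.*

*(ii) For every finite $Z\subset\mathbb R$ and every $\mathbb Q$-linear $\lambda:\mathbb R\to\mathbb Q$ that vanishes on $C$, some derivation of $\mathbb R$ kills $C$ and $w$ and has defect $\lambda$ on $Z$.*

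Fix such $w$ and $C$. Let $\mathbb T\supset\mathbb R$ be the ordered exponential field of logarithm-free transseries, recalled in section A.6. Let $U$ be its set of infinitesimals, including zero, and put $\mathcal N=C+U$.

A derivation of $\mathbb T$ is *tame* if it kills $C$ and $w$ and maps $U$ into $U$. A linear combination of tame derivations is tame if its coefficients have absolute value at most one.

**Lemma 2** (infinitesimals).

*(i) Consider finitely many semialgebraic conditions and equations $u_i=e^{u_j}$ in unknowns $u,\varepsilon$. If they have real solutions with arbitrarily small $\varepsilon>0$, then they have a solution in $\mathbb T$ with $0<\varepsilon\in U$.*

*(ii) For every finite $Z\subset\mathbb T$ and every $\mathbb Q$-linear $\lambda:\mathbb T\to\mathbb Q$ that vanishes on $\mathcal N$, some tame derivation has defect $\lambda$ on $Z$.*

**Lemma 3** (slice rank). *Let $\Delta$ be a real diagonal tensor with more than $\rho$ nonzero entries. There is a polynomial $\Psi$ with rational coefficients such that $\Psi(\Delta)\neq0$ and $\Psi$ vanishes on all tensors over $\mathbb T$ of the same format and slice rank at most $\rho$.*

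We use two forms of the chain rule. First, suppose that $\delta,\delta'$ kill $C$ and $w$, and have rational defects $v_g,v'_g$ at the exponents $z_g(x)$. Then every teacher value $F$ on input $x$ satisfies
$$\delta F=\nabla_vF,\qquad\delta'\delta F=\nabla_{v'}\nabla_vF.\tag{2}$$
The first identity follows by induction along the circuit, since $\delta e^{z_g}=e^{z_g}(\delta z_g+v_g)$. The second follows by applying the first to $\nabla_vF$, which is computed from the same gates.

Second, if $y$ is algebraic over $C(u_1,\dots,u_n)$, then
$$\delta y=\sum_i c_i\,\delta u_i\tag{3}$$
for all $\delta$ that kill $C$, with coefficients $c_i$ independent of $\delta$. This follows by differentiating the minimal polynomial of $y$.

#### A.1.3 Students as runs

A *run* with $P$ parameters, memory $S\ge1$ and $T$ stages consists of a vector $\theta\in\mathbb T^P$ and the following data for each $x\in X$: states $s_0,\dots,s_T\in\mathbb T^S$, finite vectors of exponents $\zeta_1,\dots,\zeta_T$ over $\mathbb T$, and an answer $y_x\in\mathbb T$. We require:

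- **(R1)** The entries of $\zeta_t$ are algebraic over $C(\theta,s_{t-1})$. The entries of $s_t$ are algebraic over $C(\theta,s_{t-1},e^{\zeta_t})$.
- **(R2)** Every derivation that kills $C$ and $\theta$, and has zero defect on $\zeta_1,\dots,\zeta_T$, kills $s_0$ and $y_x$.
- **(R3)** $y_x-f(x)\in U$.

By eq. (3), a derivation as in (R2) kills all values of the run on $x$.

A student that fits the teacher yields a run. Apply lemma 2(i) to the equations describing its computations on $X$, together with the conditions $|y_x-f(x)|<\varepsilon$. The value of a semialgebraic function is algebraic over its coefficients and arguments, so (R1) and (R2) hold. For real-valued inputs we will choose $X$ with algebraic coordinates, which lie in $C$.

For a Transformer, the state is the residual stream, so $S=Nd'$ and $T=2L'$. There are at most $N^2P$ exponents per input. For an MLP, the state is the vector of pre-activations, $S$ is the width, and $T$ is the number of hidden layers.

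### A.2 A general lower bound

Let $\Gamma_1,\dots,\Gamma_k$ be disjoint sets of teacher gates, each identified with the same abelian group of order $D$. Let $\Gamma$ be their union. We assume three properties.

- **(H1) Independence.** If $q_{x,g}\in\mathbb Q$ and $\sum_{x\in X}\sum_{g\in\mathcal G}q_{x,g}z_g(x)$ is a constant function of the weights, then $q_{x,g}=0$ for all $x$ and all $g\in\Gamma$.
- **(H2) Influence.** For each $x$, if $v\in\mathbb Q^{\mathcal G}$ and $\nabla_vf(x)=0$ for all weights, then $v$ vanishes on $\Gamma_k$.
- **(H3) Mixing.** For each $x$, each $2\le\ell\le k$ and each translation $\phi:\Gamma_\ell\to\Gamma_{\ell-1}$, there are nonzero reals $c_h$ and a sequence of weights along which, for all $h\in\mathcal G$ and $g,g'\in\Gamma_{\ell-1}$,
$$\frac{\partial^2z_h(x)}{\partial\tau_g\partial\tau_{g'}}\longrightarrow\begin{cases}c_h&h\in\Gamma_\ell\text{ and }g=g'=\phi(h),\\0&\text{otherwise.}\end{cases}$$

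**Theorem 5.** *Assume (H1)–(H3), and let $w$ be as in lemma 1. Consider a run, and let $G$ bound the total number of teacher and run exponents on each input. If $24S\le D$ and $PG^2<|X|$, then $T\ge2^{k-1}$.*

#### A.2.1 Removing the student's parameters

Let $E_x$ be the rational span of all teacher and run exponents on $x$, so that $\dim E_x\le G$. Call $x$ *fresh* for a rational subspace $Y\subset\mathbb T$ if
$$z_q(x)\in Y+\mathcal N\ \Longrightarrow\ q|_\Gamma=0\qquad\text{for all }q\in\mathbb Q^{\mathcal G}.$$

**Lemma 4.** *There are a subspace $Y$ and an input $x$, fresh for $Y$, with the following property. For every $\mathbb Q$-linear $\lambda:\mathbb T\to\mathbb Q$ that vanishes on $Y+\mathcal N$, some tame derivation kills $\theta$ and $Y$ and has defect $\lambda$ on $E_x$.*

*Proof.* At most $\dim Y$ inputs fail to be fresh for $Y$. To see this, choose a violating element $z_q(x)$ for each of them. A rational combination of these elements that lies in $\mathcal N$ is real, and so lies in $C$. By lemma 1(i) and (H1), it is the trivial combination. The chosen elements are therefore independent in $(Y+\mathcal N)/\mathcal N$.

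Start with $Y=0$ and repeat the following step. Choose a maximal family of fresh inputs whose spaces $E_x$ form a direct sum modulo $Y+\mathcal N$. If it has more than $P$ members, stop. Otherwise, add their spaces to $Y$.

An input that is still fresh after a step was not in the family. By maximality, the dimension of its space modulo $Y+\mathcal N$ has dropped. After $G$ steps we would have $\dim Y\le PG^2<|X|$, so some input would still be fresh. Its space would then lie in $Y+\mathcal N$, contradicting freshness. The process therefore stops, with fresh inputs $x_0,\dots,x_P$ whose spaces form a direct sum modulo $Y+\mathcal N$.

Suppose that the stated property fails at every $x_j$, for some $\lambda_j$. By the direct sum and lemma 2(ii), there is a tame $\delta_j$ whose defect is $\lambda_j$ on $E_{x_j}$, and zero on $Y$ and on the other $E_{x_i}$. The $P+1$ vectors $\delta_j\theta\in\mathbb T^P$ satisfy a nontrivial relation $\sum_jc_j\delta_j\theta=0$. Divide it by a coefficient of largest absolute value, so that all $|c_j|\le1$ and $c_i=1$ for some $i$.

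Then $\delta=\sum_jc_j\delta_j$ is tame and kills $\theta$. Its defect is $\lambda_i$ on $E_{x_i}$ and zero on $Y$. Since $Y$ is a sum of entire spaces $E_x$, eq. (2) and (R2) show that $\delta$ kills $Y$. This contradicts the choice of $\lambda_i$. ∎

#### A.2.2 Rich intervals

Fix $x$ and $Y$ from lemma 4, and omit $x$ from the notation. For an interval $I$ of stages, let $Z_I$ be the rational span of the entries of $\zeta_t$ for $t\in I$. Define
$$Q_I=\{q\in\mathbb Q^{\mathcal G}:z_q\in Z_I+Y+\mathcal N\}.$$
Call $I$ *$\ell$-rich* if the projection of $Q_I$ onto the coordinates $\Gamma_\ell$ has dimension at least $6S$. By freshness, the empty interval is not $\ell$-rich for any $\ell$.

Suppose that $v\in\mathbb Q^{\mathcal G}$ is orthogonal to $Q_I$. Then $z_q\mapsto\langle v,q\rangle$ is well defined modulo $Z_I+Y+\mathcal N$, and extends to a linear functional on $\mathbb T$ that vanishes on this space. Lemma 4 gives a tame derivation that

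- kills $\theta$ and $Y$;
- has rational defect on $E_x$, equal to $v_g$ at $z_g$ and to zero on $Z_I$.

We call it a derivation *of type $(v,I)$*. The commutator of two such derivations kills $C$ and $\theta$, and has zero defect on $E_x$ by eq. (1). By (R2), the two derivations commute on all values of the run on $x$.

**Lemma 5.** *The interval $[1,T]$ is $k$-rich.*

*Proof.* Let $v\perp Q_{[1,T]}$, and let $\delta$ have type $(v,[1,T])$. By (R2), $\delta y_x=0$, so $\delta f\in U$ by (R3). By eq. (2), $\delta f=\nabla_vf$ is real, and hence zero. Lemma 1(i) and (H2) give $v|_{\Gamma_k}=0$. Thus $Q_{[1,T]}$ contains $\mathbb Q^{\Gamma_k}$, which has dimension $D\ge6S$. ∎

**Lemma 6** (splitting). *Let $[a,b]$ be $\ell$-rich with $\ell\ge2$, and let $a\le t\le b$. Then $I=[a,t-1]$ or $I'=[t,b-1]$ is $(\ell-1)$-rich.*

*Proof.* Suppose that neither is.

*Choosing directions.* A subspace of dimension $e$ of a coordinate space has a set $F$ of $e$ pivot coordinates, onto which it projects bijectively. For each coordinate $h\notin F$, some vector orthogonal to the subspace equals one at $h$ and is supported on $F\cup\{h\}$.

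Let $F$ be a pivot set for the projection of $Q_I$ onto $\Gamma_{\ell-1}$. Let $F'$ be a pivot set for the projection of $Q_{I'}$ onto $\Gamma_{\ell-1}\setminus F$. These sets are disjoint, and $|F\cup F'|<12S$.

Since $[a,b]$ is $\ell$-rich, there are a set $R_0\subset\Gamma_\ell$ of size $6S$ and vectors $q^g\in Q_{[a,b]}$, for $g\in R_0$, whose restrictions to $R_0$ are the unit vectors. On average, a translation $\Gamma_\ell\to\Gamma_{\ell-1}$ sends $6S\,|F\cup F'|/D<3S$ elements of $R_0$ into $F\cup F'$. Fix a translation $\phi$ for which
$$R=\{g\in R_0:\phi(g)\notin F\cup F'\}$$
has more than $3S$ elements.

For $g\in R$, choose rational vectors $v^g\perp Q_I$ and $v'^g\perp Q_{I'}$ that equal one at $\phi(g)$ and are supported on $F\cup\{\phi(g)\}$ and $F'\cup\{\phi(g)\}$, respectively. Define a tensor on $R^3$ by
$$\mathcal A(g,g',g'')=\nabla_{v^g}\nabla_{v'^{g'}}\,z_{q^{g''}} .$$
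With these rational vectors held fixed, $\mathcal A$ is a function of the teacher's weights.

*The teacher's side.* The supports of $v^g$ and $v'^{g'}$ meet only if $g=g'$, and then only at $\phi(g)$. Along the sequence of weights in (H3), $\mathcal A(g,g',g'')$ therefore tends to
$$\sum_{h\in\Gamma_\ell}c_h\,q^{g''}_h\,v^g_{\phi(h)}\,v'^{g'}_{\phi(h)}=c_g\,\mathbf 1[g=g'=g''].$$
Apply lemma 3 to this diagonal tensor with $\rho=3S$. The function $\Psi(\mathcal A)$ of the weights is not identically zero. By lemma 1(i),
$$\Psi(\mathcal A)\ne0\quad\text{at }w.\tag{4}$$

*The student's side.* For each $g''$, write
$$z_{q^{g''}}\in u+u'+Y+\mathcal N,\qquad u\in Z_{[a,t-1]},\quad u'\in Z_{[t,b]}.$$
Let $\delta$ have type $(v^g,I)$ and let $\delta'$ have type $(v'^{g'},I')$. Thus $\delta$ depends only on $g$, $\delta'$ only on $g'$, and $u,u'$ only on $g''$. By eq. (2) and tameness,
$$\mathcal A(g,g',g'')-\delta'\delta(u+u')\in U.\tag{5}$$

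Put $s=s_{a-1}$ and $s'=s_{t-1}$. The values $u$ and $s'$ are obtained algebraically from $\theta$, $s$ and the exponentials of stages in $I$. The value $u'$ is obtained from $\theta$, $s'$ and the exponentials of stages in $I'$. Applying eq. (3) stage by stage gives
$$\delta u=\langle\alpha,\delta s\rangle,\qquad\delta s'=J\,\delta s,\qquad\delta'u'=\langle\beta,\delta's'\rangle.$$
Here $\alpha,\beta\in\mathbb T^S$ depend only on $g''$, and the matrix $J$ depends on none of the three indices. Differentiating again and using commutativity,
$$\delta'\delta(u+u')=\big\langle\delta'\alpha+(\delta'J)^{\top}\beta,\ \delta s\big\rangle+\big\langle\alpha+J^{\top}\beta,\ \delta'\delta s\big\rangle+\big\langle\delta\beta,\ \delta's'\big\rangle .$$
The vector $\delta s$ depends only on $g$, the vector $\alpha+J^{\top}\beta$ only on $g''$, and the vector $\delta's'$ only on $g'$. Each inner product is thus a sum of $S$ slices, so $\Psi$ vanishes on this tensor. By eq. (5), the real number $\Psi(\mathcal A)$ is infinitesimal, and hence zero. This contradicts eq. (4). ∎

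*Proof of theorem 5.* We show by induction that every $\ell$-rich interval has length at least $2^{\ell-1}$. For $\ell=1$, this holds because the interval is nonempty.

Let $[a,b]$ be $\ell$-rich with $\ell\ge2$. Lemma 6 with $t=a$ shows that $[a,b-1]$ is $(\ell-1)$-rich. Let $t$ be least such that $[a,t]$ is $(\ell-1)$-rich. Then $[a,t-1]$ is not, so by lemma 6 the interval $[t,b-1]$ is. The lengths of $[a,t]$ and $[t,b-1]$ sum to $b-a+1$, which completes the induction. The theorem now follows from lemma 5. ∎

### A.3 Vocabulary based embedding

We prove theorem 1 by verifying (H1)–(H3).

**Gates.** Write each softmax at position $i$ in terms of the exponents $s_{ij}-s_{ii}$, for visible $j\ne i$. We call $j$ the *target* of the gate. A smooth neuron has one gate at each position, whose exponent is $-p$ of its pre-activation.

In case (c), replace each ReLU, on each input and at each position, by the identity or by zero according to its state at $w$. This gives an analytic teacher that agrees with the original one at $w$. The choice of pattern does not matter below, because all constructions for case (c) set $W_2=0$.

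We take $\Gamma_\ell$ to be the product of a set $J_\ell$ of positions and a set of $m_0$ *channels*.

- In case (a), $J_\ell=[N]$. The channels are the first $m_0=d-4$ neurons of layer $\ell$.
- In case (b), the channels are the same. The sets $J_1<\dots<J_k$ are disjoint blocks of size $\lfloor N/(2k)\rfloor\ge N/(4k)$ among the last $\lfloor N/2\rfloor$ positions.
- In case (c), $J_\ell$ consists of the last $\lfloor N/2\rfloor\ge N/3$ positions. Call positions $1,\dots,d_a$ *anchors*. A channel is one of the first $H-2$ heads of layer $2\ell$ together with an anchor as target, so $m_0=d-2d_a$.

Identify $\Gamma_\ell$ with $\mathbb Z_{|J_\ell|}\times\mathbb Z_{m_0}$. In each case, $D\ge24Nd'$.

**Inputs.** In cases (a) and (c), let $X$ consist of all non-constant words. In case (b), take only those whose last $\lfloor N/2\rfloor$ tokens equal $1$. Then $|X|\ge V^{N/2}-1$. For each $i\in J_\ell$, the restrictions of these words to the positions visible from $i$ are distinct and non-constant.

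**Normalization.** Multiply all weights that write to the residual stream by $\eta$, and divide all matrices that read from it by $\eta$. The effect on all perturbed exponents and on the output is that of replacing $\gamma$ by $\gamma\eta^2$. Letting $\eta\to0$ shows that identities valid for all weights pass to $\gamma=0$. It also shows that limits attainable with $\gamma=0$ are attainable with the given $\gamma$. It therefore suffices to verify (H1)–(H3) for $\gamma=0$.

In the following constructions, unspecified weights are zero. Each uses a matrix $M$ of rank at most one. Each uses at most four positional coordinates, except that (H3) in case (c) uses $d_a+4$.

**Verification of (H1).** Fix $g\in\Gamma$, at position $i$. Let $\alpha_1,\dots,\alpha_V$ be distinct primes, and take $\beta_j>0$ with $\beta_i=1$. At position $j$, set coordinate 1 of the embedding to $\log\alpha_{x_j}+\log\beta_j$, and coordinate 2 to $\mathbf 1[j=i]$.

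One head of the first layer uses coordinate 1 as key, and coordinate 2 as query and value. It writes $t$ times its result to coordinate 3. At position $i$ it writes $tF_x$, where
$$F_x=\Big(1+\sum_{j\ne i\text{ visible}}\beta_j\,\alpha_{x_j}/\alpha_{x_i}\Big)^{-1}.$$
At the other positions its attention is uniform, so it writes $t$ times a constant.

If $g$ belongs to a neuron, let the neuron's pre-activation be coordinate 3. If $g$ belongs to a head and has target $a$, let the query be coordinate 3 and the key be the indicator of position $a$. In both cases, $g$ is the only gate at position $i$ whose exponent depends on $t$. Differentiating the assumed relation at $t=0$ shows that $\sum_xq_{x,g}F_x$ does not depend on $\beta$.

The vectors $(\alpha_{x_j}/\alpha_{x_i})_j$ are distinct for $x\in X$. Indeed, any ratio different from one determines $x_i$, and then the remaining ratios determine the visible tokens. Along a suitable ray $(\beta_j)_{j\ne i}=s\beta^0$, we therefore have $F_x=1/(1+c_xs)$ with distinct $c_x>0$. These functions have distinct poles, so they are linearly independent modulo constants. Hence $q_{x,g}=0$ for all $x$.

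**Verification of (H2).** Fix $g\in\Gamma_k$, at position $i$, and let its neuron or head write to coordinate 1. For a neuron, use the constant pre-activation $1$. For a head with target $a$, use zero scores and the value $\mathbf 1[j=a]-\mathbf 1[j=i]$, which has mean zero. In both cases, $\nabla_v$ of the number written at position $i$ is a nonzero multiple of $v_g$.

This happens before layer $L$. Let a head of layer $L$ have scores $\Lambda\mathbf 1[j=i]$, read coordinate 1 as value, and write to coordinate 2, which is the output. As $\Lambda\to\infty$, its attention at position $N$ concentrates on $i$, and the $\tau$-derivatives of its attention weights tend to zero. Thus $\nabla_vf$ tends to a nonzero multiple of $v_g$, and so $v_g=0$.

**Verification of (H3).** Write $\phi(i,a)=(\psi(i),a+a_0)$, and set $\psi(i)=1$ for $i\notin J_\ell$. Such positions occur only in cases (b) and (c), where $1\notin J_{\ell-1}$. In all cases $\psi(i)$ is visible from $i$.

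Position $i$ has the positional coordinates $1,i,i^2,\psi(i)$. In case (c) it also has the $d_a$ indicators of the anchors. Another $m_0$ *data* coordinates start at zero. Only gates in $\Gamma_{\ell-1}$ are perturbed. We use three sublayers, and let $\Lambda\to\infty$.

1. *Write.* In the smooth cases, neuron $a$ of layer $\ell-1$ has a constant pre-activation $b_0$ with $p(b_0)\ne0$, and writes to data coordinate $a$. At $j\in J_{\ell-1}$ it writes $o(\tau_{j,a})$, where
$$o(\tau)=b_0/(1+e^{-p(b_0)+\tau}).$$
In case (c), the heads of layer $2\ell-2$ give score $-\Lambda$ to anchors and $0$ to other positions. Each uses the anchor indicators as values, and writes $e^\Lambda$ times its result to its own data coordinates. At $j\in J_{\ell-1}$, channel $a$ then tends, with its derivatives, to $o(\tau_{j,a})$ with $o(\tau)=e^\tau/(N-d_a)$. In all cases $o''(0)\neq0$.

2. *Route.* In the next attention sublayer, all heads have scores $\Lambda(2\psi(i)j-j^2)$. These are uniquely maximized at $j=\psi(i)$. Since $Hd_a\ge m_0$, the heads can together add $\Lambda$ times the attended data coordinate $a+a_0$ to data coordinate $a$. Let $u_{i,a}$ be the resulting coordinate divided by $\Lambda$. For $i\in J_\ell$, it tends with its derivatives to $o(\tau_{\phi(i,a)})$. For other $i$, its derivatives tend to zero.

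3. *Read.* In the smooth cases, neuron $a$ of layer $\ell$ has pre-activation $u_{i,a}-(1+1/\Lambda)\sigma(b_0)$, which vanishes at $\tau=0$. Since $p''(0)=0$, the Hessian of its exponent is $-p'(0)$ times that of $u_{i,a}$. In case (c), each head of layer $2\ell$ uses its own coordinates of $u_i$ as query, and the anchor indicators as keys. At a non-anchor position $i$, the exponent of channel $a$ is then $u_{i,a}$, and the other exponents are zero. At an anchor $i$, the exponents are linear in $u_i$, so their Hessians tend to zero.

No other exponent depends on the perturbation. This proves (H3).

*Proof of theorem 1.* A fitting student gives a run with $S=Nd'$, $T=2L'$ and $G=N^2(P+P_0)$. If the second alternative fails, then $N^4(P+P_0)^3<V^{N/2}$, and so
$$PG^2\le N^4(P+P_0)^3-1<|X|.$$
Theorem 5 gives $2L'\ge2^{k-1}$. ∎

### A.4 Convolution based embedding and MLPs

*Proof of theorem 2.* Choose a finite set $X$ in which the first coordinates $x_{i,1}$, over all inputs and positions, are reciprocal square roots of distinct primes. These numbers are rationally independent. Set the other coordinates to zero. We can make $X$ as large as the condition $PG^2<|X|$ requires, and the null set in lemma 1 does not depend on $X$. It remains to verify (H1)–(H3).

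(a) The constructions for (H2) and (H3) in section A.3 use $M=0$, and apply unchanged. For (H1), let the embedding write $tx_{i,1}$ to coordinate 3. Let the neuron or head of $g$ read it as before. Differentiating at $t=0$ gives a rational relation among the numbers $x_{i,1}$. At the position of $g$, its coefficients are a common nonzero multiple of the $q_{x,g}$. These therefore vanish.

(b) Let $k=L$, and let $\Gamma_\ell\cong\mathbb Z_d$ be hidden layer $\ell$. The exponents are the negated pre-activations.

For (H1), let $g$ be a neuron with a nonzero coefficient, in the highest layer $\ell$ that has one. Differentiating with respect to its first incoming weight gives $\sum_xq_{x,g}h(x)=0$, where $h$ is the first value of layer $\ell-1$. If $\ell=1$, then $h(x)=x_1$. Otherwise choose $h(x)=\sigma(\cdots\sigma(tx_1))$ and differentiate at $t=0$. Either way $\sum_xq_{x,g}x_1=0$, a contradiction.

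For (H2), set the weight matrix of layer $L$ to zero and output a single neuron $g$. Then $\nabla_vf$ is a nonzero multiple of $v_g$.

For (H3), set all biases to one. Let the matrix of layer $\ell$ be the permutation matrix of $\phi$, and let all other matrices be zero. For $h\in\Gamma_\ell$,
$$z_h=-1-\big(1+e^{-1+\tau_{\phi(h)}}\big)^{-1},$$
whose second derivative is nonzero. All other exponents are constant. Theorem 5 gives $T\ge2^{L-1}$. ∎

### A.5 Classification

*Proof of theorem 3.* In each part there are finitely many student architectures to exclude. Take a teacher as in theorem 2, with scalar input in part (a) and weights as in lemma 1. Take $X$ as in section A.4, with $|X|>(P+1)G^2$ for all of these students.

Add an input coordinate $y$, which for sequences is repeated at every position. Let $\mathcal D_\varepsilon$ consist of the points $(x,f(x)-\varepsilon)$, labeled positive, and $(x,f(x)+\varepsilon)$, labeled negative, for $x\in X$.

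The function $f(x)-y$ classifies $\mathcal D_\varepsilon$ strictly, and it is a limit of networks of width $d+1$ and depth $L$. In an MLP, an additional neuron in each layer carries $y$ in the nearly linear range of the sigmoid. In a Transformer, an additional coordinate holds $\eta y$ and is read only by the output, with weight $-1/\eta$. Its effect on the normalization vanishes as $\eta\to0$. Hence a wide network classifies $\mathcal D_\varepsilon$ for every $\varepsilon>0$.

Suppose that a student architecture $F(\theta,x,y)$ classifies $\mathcal D_\varepsilon$ for arbitrarily small $\varepsilon$. For each such $\varepsilon$, Sard's theorem and the intermediate value theorem give a level $c$ near zero and points $y_x$ with
$$|y_x-f(x)|<\varepsilon,\qquad F(\theta,x,y_x)=c,\qquad\partial_yF(\theta,x,y_x)\ne0\qquad(x\in X).$$
The derivative is a rational expression in the values of the student's circuit. By lemma 2(i), these conditions have a solution in $\mathbb T$ with $\varepsilon$ infinitesimal.

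Take $(\theta,c)$ as the parameters, the computation on $(x,y_x)$ as the states and exponents, and $y_x$ as the answer. Conditions (R1) and (R3) hold. A derivation as in (R2) satisfies
$$0=\delta c=\partial_yF\cdot\delta y_x,$$
so it kills $y_x$, and hence $s_0$. We thus have a run with $P+1$ parameters and fewer than $2^{k-1}$ stages, where $k=L$ in part (a). This contradicts theorem 5. For all sufficiently small $\varepsilon$, the set $\mathcal D_\varepsilon$ therefore defeats every student under consideration. ∎

### A.6 Technical lemmas

The proof of lemma 1(ii) is the argument of Ax (1971) in dual form. See also Kirby (2010) for derivations on exponential fields.

*Proof of lemma 1.* The real exponential field, with names for the computable reals, is o-minimal (Wilkie, 1996). Here "definable" means definable without further parameters. There are countably many definable sets, and those with empty interior are null. Take $w$ outside all definable sets with empty interior. Its coordinates are then independent for definable closure, and extend to a basis of $\mathbb R$ for this closure.

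Every real equals $F(b)$ for a definable function $F$ and a finite tuple $b$ of distinct basis elements beginning with $w$. Any definable set containing $b$ contains a neighborhood of $b$. Hence $F$ is continuously differentiable near $b$, and two definable functions that agree at $b$ agree near $b$. Partial differentiation in the coordinate $w_i$ therefore defines a derivation $\partial_i$ of $\mathbb R$. It has zero defect, and $\partial_iw_j=\mathbf 1[i=j]$.

Let $C$ be the common kernel of the $\partial_i$. It is a field that contains the computable reals and is algebraically closed in $\mathbb R$. Moreover, $z\in C$ if and only if $e^z\in C$.

(i) If $F(w)\in C$, then the gradient of $F$ vanishes at $w$, and hence near $w$. Since $F$ is analytic, it is constant.

(ii) Let $z_1,\dots,z_n$ be a rational basis of the span of $Z$ modulo $C$. Let $\Sigma\subset\mathbb R^n$ be the real vector space of all vectors $(\lambda_\delta(z_j))_j$, as $\delta$ ranges over the derivations that kill $C$. We claim that $\Sigma=\mathbb R^n$.

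By eq. (1), $\Sigma$ is closed under applying $\partial_i$ entrywise. Applied to a row of the reduced echelon basis of $\Sigma$, $\partial_i$ gives a vector of $\Sigma$ that vanishes at all pivots, and is therefore zero. So this basis has entries in $C$. If $\Sigma\ne\mathbb R^n$, some nonzero $c\in C^n$ is orthogonal to $\Sigma$.

Write $c_j=\sum_hn_{jh}c'_h$, with integers $n_{jh}$ and rationally independent $c'_h\in C$. Put $u_h=\exp(\sum_jn_{jh}z_j)$ and $v=\sum_jc_jz_j$. Derivations over $C$ are the linear functionals on the space $\Omega_{\mathbb R/C}$ of Kähler differentials, so
$$\sum_hc'_h\,\frac{du_h}{u_h}=dv\quad\text{in }\Omega_{\mathbb R/C}.$$
Rosenlicht (1976, Proposition 4) states that in characteristic zero such an identity, with rationally independent coefficients in the base field, forces each $u_h$ and $v$ to be algebraic over the base field. Thus $u_h\in C$, and $\sum_jn_{jh}z_j\in C$ for every $h$. This contradicts the independence of the $z_j$, and proves the claim.

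Choose $\delta$ with $\lambda_\delta(z_j)=\lambda(z_j)$ for all $j$. Its defect vanishes on $C$, and so agrees with $\lambda$ on $Z$. The derivation $\delta-\sum_i(\delta w_i)\partial_i$ has the same defect and also kills $w$. ∎

*Proof of lemma 2.* We recall the construction of $\mathbb T$ from van den Dries et al. (2001); see also Aschenbrenner et al. (2017, Appendix A). It is the union of Hahn series fields
$$\mathbb T_{-1}=\mathbb R,\qquad\mathbb T_n=\mathbb T_{n-1}((\mathfrak M_n))=A_n\oplus\mathbb T_{n-1}\oplus U_n,$$
where $A_n$ and $U_n$ consist of the series supported on monomials greater than $1$ and less than $1$, respectively. The group $\mathfrak M_0$ consists of the real powers of an infinite variable, and the exponential is an isomorphism from $A_n$ onto $\mathfrak M_{n+1}$. On $U_n$ the exponential is given by its Taylor series. Thus $\mathbb T=A\oplus\mathbb R\oplus U$, with $A=\bigoplus_nA_n$ and $U=\bigoplus_nU_n$.

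(i) The field of logarithmic-exponential series is an elementary extension of the real exponential field (van den Dries et al., 1997). It therefore contains a solution with $\varepsilon$ infinitesimal. It is also an increasing union of copies of $\mathbb T$, as ordered exponential fields over $\mathbb R$. The solution lies in one of these copies.

(ii) By lemma 1(ii), choose a derivation $\delta$ of $\mathbb R$ that kills $C$ and $w$, and has defect $\lambda$ on the real components of the elements of $Z$. Extend it from $\mathbb T_{n-1}$ to $\mathbb T_n$ by
$$\delta\Big(\sum_{\mathfrak m}c_{\mathfrak m}\mathfrak m\Big)=\sum_{\mathfrak m}\big(\delta c_{\mathfrak m}+c_{\mathfrak m}\chi(\mathfrak m)\big)\mathfrak m .$$
Here $\chi=0$ on $\mathfrak M_0$, and $\chi(e^a)=\delta a+\lambda(a)$ for $a\in A_{n-1}$.

Since $\chi$ is a homomorphism from $\mathfrak M_n$ to the additive group of $\mathbb T_{n-1}$, this formula defines a derivation. It does not enlarge supports, and it commutes with summable series. Hence it maps $U_n$ into $U_n$ and has zero defect on $U_n$. By construction, its defect on $A$ is $\lambda$. The resulting derivation of $\mathbb T$ is tame, and by additivity it has defect $\lambda$ on $Z$. ∎

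*Proof of lemma 3.* A complex tensor has slice rank at most $\rho$ if and only if its trilinear form vanishes on a product of three subspaces of total codimension at most $\rho$. Since Grassmannians are projective, these tensors form a Zariski closed set (Sawin & Tao, 2016). By Tao (2016), this set does not contain $\Delta$.

The set is also a finite union of images of polynomial maps with integer coefficients, namely sums of slices. Its ideal is therefore spanned by polynomials with rational coefficients, and one of them, $\Psi$, is nonzero at $\Delta$. The composition of $\Psi$ with each of these maps is the zero polynomial, so it vanishes over $\mathbb T$ as well. ∎

## B Upper bounds

We use a standard interpolation fact (Pinkus, 1999, Theorem 5.1). For a continuous non-polynomial activation and $n$ distinct points, the value vectors of single neurons at these points span $\mathbb R^n$. Hence $n$ neurons can produce arbitrary prescribed vectors at the points.

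Part (a) borrows registers and later restores them, as in Ben-Or & Cleve (1992) and catalytic computation (Buhrman et al., 2014). The use of nearly linear neurons as registers follows Kidger & Lyons (2020).

*Proof of theorem 4(a).* The student has the teacher's activation and mask, and $\gamma=0$. At position $i$ it holds the code $x_i+Vi$ and two registers $A,B\in\mathbb R^b$.

Say that an operation on the registers has *cost* $T$ if it is a limit of blocks of $T$ layers, uniformly over all words and over register contents in compact sets. Costs add under composition, and limits of operations of cost $T$ have cost $T$.

Split each teacher sublayer into at most $K$ *pieces*. A piece consists of at most $b$ neurons or at most $\lfloor b/(3d_a)\rfloor$ heads. It computes $\varphi(u)$, where $u$ lists its pre-activations, or its queries, keys and values. At each position, $u$ has at most $b$ entries and is an affine function of the teacher's previous state.

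The following operations have cost one, also with $A$ and $B$ exchanged:

- rescaling a register, since $2\sigma(\eta u)/\eta\to u$ as $\eta\to0$;
- adding any function of $(x_i,i)$ to a register, by interpolation;
- $A\leftarrow A+W\varphi(B)$, for a piece $\varphi$ and a matrix $W$.

We claim that adding any position-wise affine function of the teacher's state after $s$ sublayers to one register, while preserving the other, has cost $T_s\le(6K)^s$. For $s=0$ this is the second operation.

The state after $s$ sublayers is an affine function of the previous state and of the outputs of the pieces. The contribution of the previous state costs $T_{s-1}$. For each piece, perform
$$B\leftarrow\eta B,\quad B\leftarrow B+u,\quad A\leftarrow A+W\varphi(B),\quad B\leftarrow B-u,\quad B\leftarrow B/\eta .$$
This restores $B$ and adds $W\varphi(u+\eta B)$ to $A$, which tends to $W\varphi(u)$ as $\eta\to0$. Hence
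$$T_s\le T_{s-1}+K(2T_{s-1}+3)\le6K\,T_{s-1},$$
which proves the claim. Start from $A=B=0$, take $s=2L$, and read the output from $A$.

For an MLP, use the same recursion with $L$ sublayers and $K=\lceil d/b\rceil$. Each student layer carries $x$, $A$ and $B$ in $n+2b$ nearly linear neurons, and uses $b$ further neurons for a piece. The base operation adds an affine function of $x$. ∎

*Proof of theorem 4(b).* Take $\gamma=0$ and embed position $j$ as $(x_j,j)$. At position $N$, one head uses scores $j\log(V+1)$ and values $x_j$, and adds its result to the second coordinate. This result is a fixed multiple of $\sum_j(V+1)^jx_j$, so it determines $x$. A feed-forward sublayer with $V^N$ neurons interpolates the required outputs. ∎

*Proof of theorem 4(c).* Embed position $i$ as $(x_i+Vi)e_1$. These $NV$ vectors are distinct, and $\nu$ is injective. A first layer with zero attention output and $NV$ neurons maps them to the teacher's embeddings. The remaining layers copy the teacher. ∎
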